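\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\DeclareMathOperator{\graph}{gph}
\DeclareMathOperator{\realpart}{Re}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{frontmatter}

\title{Angle-Boundedness of the Ebers--Moll Transistor by a Single Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Ebers--Moll transistor is in general not a monotone operator, but Quan, Evens, Sepulchre and Patrinos showed that its incremental angle exceeds $\pi/2$ by at most the arctangent of its larger current ratio.
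In this work, we prove their result in a few lines, with the same constant and for arbitrary multi-valued monotone diodes.
In particular, we replace their minimization of a trigonometric quotient in two variables by one comparison of signs, which shows that a current increment, rotated by the arctangent of a current ratio, makes a nonobtuse angle with the voltage increment.
We also determine the exact scaled relative graph of the transistor with ideal diodes, and recover the semimonotonicity moduli used in the analysis of common-emitter amplifiers.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The scaled relative graph (SRG) of Ryu, Hannah and Yin \cite{ryu} records the gain and the angle of every increment of an operator in the complex plane, and has since been applied to feedback systems \cite{graphical}.
Monotone operators are those whose incremental angles never exceed $\pi/2$.
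Circuits built from monotone elements can be solved by splitting methods, even when their device laws are multi-valued \cite{oneport,behavioral}.

Transistors, however, fall outside this class.
To include them, Quan, Evens, Sepulchre and Patrinos \cite{quan} studied the SRGs of \emph{semimonotone} operators \cite{evens} and of \emph{angle-bounded} operators, the latter being modeled on the singular angle of \cite{chen}.
Their central result is that an Ebers--Moll transistor with monotone diodes and current ratios $\alpha_F,\alpha_R\in[0,1)$ has incremental angle at most
\begin{equation}\label{eq:theta}
    \theta_{\rm NPN}\coloneqq\frac{\pi}{2}+\max(\arctan\alpha_F,\arctan\alpha_R).
\end{equation}
This bound is what makes the nonmonotone convergence theory of \cite{evens,evensCP} applicable to their amplifier circuits.

The proof in \cite{quan}, which is the only one we know of, writes the increments of the voltages and of the diode currents in polar coordinates and distinguishes four quadrants.
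On two of them it requires the minimum over $(\phi,\psi)$ of
\begin{equation}\label{eq:quotient}
    \frac{\cos(\phi-\psi)-\alpha_R\cos\phi\sin\psi-\alpha_F\sin\phi\cos\psi}
    {\sqrt{1+\alpha_R^2\sin^2\psi-2(\alpha_R+\alpha_F)\sin\psi\cos\psi+\alpha_F^2\cos^2\psi}}.
\end{equation}
This minimization is the substantial step.
Its value and a minimizer are stated in \cite{quan}, and the verification is left to the reader.

In this work, we show that nothing needs to be minimized if the terminal currents are used in place of the diode currents.
This change of variables is classical and goes back to Ebers and Moll \cite{ebers}.
Arguing from the signs of the individual diode increments is also classical, notably in the work of Sandberg and Willson \cite{sandberg}.
The step that we add is to alter one coefficient in the two resulting inequalities, so that their coefficient matrix becomes a multiple of a rotation.

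The paper contains the following.
\begin{enumerate}[label=(\roman*)]
    \item We prove the bound \eqref{eq:theta} in Proposition~\ref{prop:main}. The proof uses only the definitions and the triangle inequality for angles in the plane, and can be read on its own.
    \item We show that for ideal diodes the SRG of the transistor is the entire sector allowed by \eqref{eq:theta}.
    \item For completeness, we rederive the SRGs of the two operator classes and the semimonotonicity moduli of the transistor given in \cite{quan}, by completing squares.
\end{enumerate}

\subsection{Notation}
Throughout, $A:\mathcal H\rightrightarrows\mathcal H$ is a set-valued operator on a real Hilbert space, $\graph A$ is its graph and $\id$ is the identity.
An \emph{increment} of $A$ is a pair $(x,y)$ that is the difference of two points of $\graph A$.
The operator is \emph{monotone} if $\langle x,y\rangle\ge0$ for all its increments.
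The angle between nonzero vectors is
\[
    \angle(x,y)\coloneqq\arccos\frac{\langle x,y\rangle}{\|x\|\|y\|}\in[0,\pi],
\]
and $\angle(x,y)\coloneqq0$ if $x=0$ or $y=0$.
For nonzero vectors in $\R^2$, this is the distance along the unit circle between their directions, so it obeys the triangle inequality.

\section{SRGs of nonmonotone operators}\label{sec:classes}

We begin with the SRG \cite{ryu} and the two operator classes considered in \cite{quan}.
Of this section, only Definition~\ref{def:classes} is needed for the main result.

\begin{definition}
    The SRG $G(A)$ consists of the points $\frac{\|y\|}{\|x\|}e^{\pm i\angle(x,y)}$, where $(x,y)$ is an increment of $A$ with $x\ne0$, together with $\infty$ if $A$ has an increment with $x=0\ne y$.
    The SRG $G(\mathcal A)$ of a class $\mathcal A$ of operators on Hilbert spaces is the union of the SRGs of its members.
    The class is \emph{SRG-full} if $G(A)\subseteq G(\mathcal A)$ implies $A\in\mathcal A$.
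\end{definition}

\begin{definition}\label{def:classes}
    Let $\theta\in[0,\pi]$ and $\mu,\rho\in\R$.
    An operator $A$ is \emph{$\theta$-angle-bounded}, written $A\in\mathcal B_\theta$, if $\angle(x,y)\le\theta$ for all its increments.
    It is \emph{$(\mu,\rho)$-semimonotone}, written $A\in\mathcal S_{\mu,\rho}$, if all its increments satisfy
    \begin{equation}\label{eq:semi}
        \langle x,y\rangle\ge\mu\|x\|^2+\rho\|y\|^2.
    \end{equation}
    A $(0,\rho)$-semimonotone operator is called \emph{$\rho$-comonotone}.
\end{definition}

The next two statements are from \cite{quan}, where they are obtained through calculus rules for SRGs and for semimonotone operators.
Both can be read off from the definitions.

\begin{proposition}\label{prop:srg}
    Let $\theta\in[0,\pi]$, $\rho\ne0$ and $\mu\rho<\frac14$.
    Then, $\mathcal B_\theta$ and $\mathcal S_{\mu,\rho}$ are SRG-full, and
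    \[
        G(\mathcal B_\theta)=\{te^{i\varphi}\mid t\ge0,\ |\varphi|\le\theta\}\cup\{\infty\}.
    \]
    If $\rho>0$, then $G(\mathcal S_{\mu,\rho})$ is the closed disk with center $\frac1{2\rho}$ and radius $\frac{\sqrt{1-4\mu\rho}}{2|\rho|}$.
    If $\rho<0$, it is the complement in $\C\cup\{\infty\}$ of the open disk with this center and radius.
\end{proposition}
\begin{proof}
    A point $\zeta$ produced by an increment with $x\neq0$ has $|\zeta|=\|y\|/\|x\|$ and $\realpart\zeta=\langle x,y\rangle/\|x\|^2$.
    Thus \eqref{eq:semi} reads $\realpart\zeta\ge\mu+\rho|\zeta|^2$, that is,
    \[
        \rho\left(\Bigl|\zeta-\frac1{2\rho}\Bigr|^2-\frac{1-4\mu\rho}{4\rho^2}\right)\le0,
    \]
    while $\angle(x,y)\le\theta$ says that $\zeta$ lies in the stated sector.
    An increment with $x=0\ne y$ always satisfies the angle condition, and satisfies \eqref{eq:semi} exactly when $\rho<0$.
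    Hence, an operator belongs to either class if and only if its SRG lies in the corresponding region.
    Every point of the region occurs, since multiplication by $\zeta$ on $\C\cong\R^2$ has SRG $\{\zeta,\bar\zeta\}$ and the operator with graph $\{0\}\times\R$ has SRG $\{\infty\}$.
\end{proof}

The second statement converts an angle bound into semimonotonicity.
For $\sigma=0$, its nonincremental counterpart is contained in \cite[Prop.~3]{chen}, with essentially the argument below.

\begin{proposition}\label{prop:convert}
    Let $\theta\in[0,\pi]$, $\sigma\ge0$, $\rho<0$ and $A\in\mathcal B_\theta$.
    Then, $A+\sigma\,\id\in\mathcal S_{\mu,\rho}$, where
    \[
        \mu=\frac{1-(1-2\sigma\rho)^2\sin^2\theta}{4\rho}.
    \]
\end{proposition}
\begin{proof}
    The increments of $A+\sigma\,\id$ have the form $(x,y+\sigma x)$ with $\langle x,y\rangle\ge\cos\theta\,\|x\|\|y\|$.
    With $b\coloneqq1-2\sigma\rho>0$,
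    \begin{align*}
        \langle x,y+\sigma x\rangle-\rho\|y+\sigma x\|^2
        &=\frac{1-b^2}{4\rho}\|x\|^2+b\langle x,y\rangle-\rho\|y\|^2\\
        &\ge\mu\|x\|^2-\rho\Bigl(\|y\|-\frac{b\cos\theta}{2\rho}\|x\|\Bigr)^2
        \ge\mu\|x\|^2.\qedhere
    \end{align*}
\end{proof}

\section{Angle-boundedness of the transistor}\label{sec:transistor}

This section proves the main result and then shows that every angle it allows can occur.

\subsection{Monotone diodes}
Given a diode law $T_{\rm D}:\R\rightrightarrows\R$, the Ebers--Moll model maps the two junction voltages to the set of terminal currents
\begin{equation}\label{eq:EM}
    T_{\rm NPN}(v_1,v_2)\coloneqq\{Ru\mid u_1\in T_{\rm D}(v_1),\ u_2\in T_{\rm D}(v_2)\},
    \qquad
    R\coloneqq\begin{pmatrix}1&-\alpha_R\\-\alpha_F&1\end{pmatrix}.
\end{equation}
We work under the hypotheses of \cite{quan}, except that the graph of $T_{\rm D}$ need not be closed.

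\begin{assumption}\label{ass:NPN}
    In \eqref{eq:EM}, the diode law $T_{\rm D}$ is monotone and $\alpha_F,\alpha_R\in[0,1)$.
\end{assumption}

\begin{proposition}[main result]\label{prop:main}
    Under Assumption~\ref{ass:NPN}, the operator $T_{\rm NPN}$ is $\theta_{\rm NPN}$-angle-bounded, with
    $\theta_{\rm NPN}=\frac\pi2+\max(\arctan\alpha_F,\arctan\alpha_R)$.
\end{proposition}
\begin{proof}
    Let $(x,y)$ be an increment of $T_{\rm NPN}$ with $x,y\ne0$.
    Then $y=Rw$, where $x_1w_1\ge0$ and $x_2w_2\ge0$ because $T_{\rm D}$ is monotone.
    Since
    \begin{equation}\label{eq:inverse}
        (y_1+\alpha_Ry_2,\ y_2+\alpha_Fy_1)=(1-\alpha_F\alpha_R)\,(w_1,w_2),
    \end{equation}
    it follows that
    \begin{equation}\label{eq:signs}
        x_1(y_1+\alpha_Ry_2)\ge0
        \qquad\text{and}\qquad
        x_2(y_2+\alpha_Fy_1)\ge0.
    \end{equation}
    Exchanging the two coordinates along with $\alpha_F$ and $\alpha_R$ if necessary, we may assume that $|y_2|\le|y_1|$.
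    Then $y_1+\alpha_Ry_2$ and $y_1-\alpha_Fy_2$ are both nonzero with the sign of $y_1$, so the first inequality gives $x_1(y_1-\alpha_Fy_2)\ge0$.
    Adding the second inequality yields
    \[
        \langle x,Qy\rangle\ge0,
        \qquad\text{where}\qquad
        Q\coloneqq\begin{pmatrix}1&-\alpha_F\\\alpha_F&1\end{pmatrix}.
    \]
    As $Q$ is a positive multiple of the rotation by $\arctan\alpha_F$,
    \[
        \angle(x,y)\le\angle(x,Qy)+\angle(Qy,y)\le\frac\pi2+\arctan\alpha_F\le\theta_{\rm NPN}.\qedhere
    \]
\end{proof}

Note that the proof accounts for each part of \eqref{eq:theta}.
The term $\pi/2$ comes from the monotonicity of the diodes, the arctangent is the angle of the rotation, and the maximum appears because either terminal current may have the larger increment.
The proof is unchanged if the two junctions have different monotone laws.

\begin{remark}
    Adding the inequalities \eqref{eq:signs} as they stand gives $\langle x,R^{-1}y\rangle\ge0$, which is the monotonicity of $R^{-1}T_{\rm NPN}$.
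    To our recollection, this property underlies the treatment of the transistor through monotone pairs of operators in \cite{pairs}.
    Combining it with the triangle inequality, as in the cascade estimate of \cite[Prop.~1]{chen}, gives the bound $\frac\pi2+\max_w\angle(w,Rw)$.
    That is not enough for \eqref{eq:theta}.
    Indeed, if $\alpha_F=\alpha_R=\alpha$ and $w$ is a unit vector with $2w_1w_2=\alpha$, then $\langle w,Rw\rangle=\|Rw\|^2=1-\alpha^2$, so that $\angle(w,Rw)=\arcsin\alpha$.
    As $\alpha\to1$, the cascade bound therefore tends to $\pi$, whereas $\theta_{\rm NPN}$ tends to $\frac{3\pi}4$.
    Replacing $\alpha_R$ by $-\alpha_F$ before adding is what produces the sharp constant.
\end{remark}

\subsection{Ideal diodes}
The ideal diode is given by $T_{\rm D}(v)=\{0\}$ for $v<0$, $T_{\rm D}(0)=[0,\infty)$ and $T_{\rm D}(v)=\emptyset$ for $v>0$.
In \cite{quan}, the lower bound on \eqref{eq:quotient} is noted to be tight, and the SRG of the transistor is sampled numerically.
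For ideal diodes, identity \eqref{eq:inverse} determines this SRG exactly.

\begin{proposition}\label{prop:ideal}
    Let $\alpha_F,\alpha_R\in[0,1)$ and let $T_{\rm D}$ be the ideal diode.
    Then, $G(T_{\rm NPN})=G(\mathcal B_{\theta_{\rm NPN}})$.
    In particular, the angle in Proposition~\ref{prop:main} cannot be reduced for any pair of current ratios.
\end{proposition}
\begin{proof}
    One inclusion is Proposition~\ref{prop:main}.
    For the other, assume by symmetry that $\alpha_F\ge\alpha_R$, let $t\ge0$ and $\varphi\in[0,\theta_{\rm NPN}]$, and set $y\coloneqq t(\sin\varphi,\cos\varphi)$.
    By \eqref{eq:inverse}, the entries of $w\coloneqq R^{-1}y$ are nonnegative multiples of
    \[
        \sin(\varphi+\arctan\alpha_R)
        \qquad\text{and}\qquad
        \cos(\varphi-\arctan\alpha_F).
    \]
    The two arguments lie in $[0,\pi]$ and $[-\frac\pi4,\frac\pi2]$ respectively, so $w_1,w_2\ge0$ and $y\in T_{\rm NPN}(0,0)$.
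    Since also $0\in T_{\rm NPN}(0,-1)$, the pair $((0,1),y)$ is an increment, and it contributes the points $te^{\pm i\varphi}$.
    Finally, $\infty\in G(T_{\rm NPN})$ because $T_{\rm NPN}(0,0)$ has more than one element.
\end{proof}

\section{Semimonotonicity for common-emitter amplifiers}

The amplifiers in \cite{quan} contain a transistor with a leakage resistance $r>0$ across each junction, described by $T_{{\rm NPN},r}\coloneqq T_{\rm NPN}+\frac1r\id$.
The moduli stated there for $T_{\rm NPN}$ and $T_{{\rm NPN},r}$ now follow by substitution.

\begin{cor}\label{cor:moduli}
    Under Assumption~\ref{ass:NPN}, for all $\rho<0$ and $r>0$,
    \begin{enumerate}[label=(\roman*)]
        \item $T_{\rm NPN}$ is $(\frac1{8\rho},\rho)$-semimonotone;
        \item $T_{{\rm NPN},r}$ is $\frac{r(1-\sqrt2)}2$-comonotone;
        \item $T_{{\rm NPN},r}$ is $(\frac1{2r},-\frac r2)$-semimonotone.
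    \end{enumerate}
\end{cor}
\begin{proof}
    Since $\theta_{\rm NPN}<\frac{3\pi}4$, Propositions~\ref{prop:main} and~\ref{prop:convert} show that $T_{\rm NPN}+\sigma\,\id\in\mathcal S_{\mu,\rho}$ for all $\sigma\geq0$ and $\rho<0$, with
    \[
        \mu=\frac{2-(1-2\sigma\rho)^2}{8\rho}.
    \]
    Taking $\sigma=0$ gives (i).
    Taking $\sigma=\frac1r$ with $\rho=\frac{r(1-\sqrt2)}2$ and with $\rho=-\frac r2$ gives (ii) and (iii).
\end{proof}

Apart from closedness of the graph, (ii) and (iii) are the only properties of the transistor used in \cite{quan} when invoking the convergence theorems of \cite{evens,evensCP} for the proximal point and Chambolle--Pock algorithms.
That part of the analysis is unaffected, and we do not repeat it.

\section{Conclusion}
We proved the angle bound of \cite{quan} for the Ebers--Moll transistor by expressing the two diode inequalities in the terminal currents, changing one coefficient and adding.
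The same change of variables gave the exact SRG for ideal diodes.

The argument relies on the fact that a planar rotation turns every vector through the same angle.
A natural next question is whether sharp angle bounds for devices with three or more coupled junctions admit a comparably short derivation.

{\small
\begin{thebibliography}{99}

\bibitem{ryu}
E.~K. Ryu, R.~Hannah, W.~Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, Mathematical Programming 194 (2022) 569--619.

\bibitem{graphical}
T.~Chaffey, F.~Forni, R.~Sepulchre, Graphical nonlinear system analysis, IEEE Transactions on Automatic Control 68 (2023), arXiv:2107.11272.

\bibitem{oneport}
T.~Chaffey, R.~Sepulchre, Monotone one-port circuits, IEEE Transactions on Automatic Control 69 (2024), arXiv:2111.15407.

\bibitem{behavioral}
R.~Alizadeh, T.~Chaffey, D.~Liao-McPherson, A.~Padoan, Simulating nonlinear resistive networks using a behavioral splitting, arXiv:2611.10361 (2026).

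\bibitem{quan}
J.~Quan, B.~Evens, R.~Sepulchre, P.~Patrinos, Scaled relative graphs for nonmonotone operators with applications in circuit theory, arXiv preprint (November 2024).

\bibitem{evens}
B.~Evens, P.~Pas, P.~Latafat, P.~Patrinos, Convergence of the preconditioned proximal point method and Douglas--Rachford splitting in the absence of monotonicity, arXiv preprint (2023).

\bibitem{chen}
C.~Chen, W.~Chen, D.~Zhao, S.~Z. Khong, L.~Qiu, The singular angle of nonlinear systems, arXiv:2109.01629 (2021). Proposition numbers refer to the version with these five authors.

\bibitem{evensCP}
B.~Evens, P.~Latafat, P.~Patrinos, Convergence of the Chambolle--Pock algorithm in the absence of monotonicity, arXiv preprint (2023).

\bibitem{ebers}
J.~J. Ebers, J.~L. Moll, Large-signal behavior of junction transistors, Proceedings of the IRE 42 (1954) 1761--1772.

\bibitem{sandberg}
I.~W. Sandberg, A.~N. Willson, Jr., Some theorems on properties of DC equations of nonlinear networks, Bell System Technical Journal 48 (1969) 1--34.

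\bibitem{pairs}
J.~Quan, A.~Bodard, K.~Oikonomidis, P.~Patrinos, Scaled relative graphs for pairs of operators beyond classical monotonicity, arXiv preprint (2025). Cited from memory, for attribution only.

\end{thebibliography}
}

\end{document}
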